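\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}

\title{Subquadratic Sparse Polynomial Division with Remainder\\ over the Integers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse Euclidean division, two polynomials $f$ and $g$ are given as lists of their non-zero terms, and the task is to list the terms of the quotient $q$ and the remainder $r$. Over the integers, multiplication (Nakos, 2020) and exact division (Giorgi, Grenet, Perret du Cray and Roche, ISSAC 22) take time nearly linear in the input plus the output. For division with a remainder, the best known bound has remained the quadratic one of long division. We give a Monte Carlo algorithm which, for integer polynomials of degree at most $D$, computes $q$ in time $t^{5/3}\cdot\poly(\log (DH))$. Here $t$ is the number of terms of $f$, $g$ and $q$, and $H$ bounds the height of their coefficients. The remainder then follows in time nearly linear in $t$ plus its own size. No assumption is made on cancellations or on the roots of $g$.
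\end{abstract}

\section{Introduction}

Division with remainder is one of the basic operations on polynomials. In the dense representation, Newton iteration reduces it to multiplication, so the Fast Fourier Transform makes both nearly linear. In the sparse representation only the non-zero terms are stored, and one wants a running time governed by the number of terms of the input and the output, with only a polylogarithmic dependence on the degree.

For multiplication this goal has been met. Cole and Hariharan \cite{CH02} treated non-negative coefficients, and Arnold and Roche \cite{AR15} gave a bound in terms of the sumset of the supports. Nakos \cite{Nak20} obtained a nearly linear bound for integer coefficients with arbitrary cancellations. Later work has sharpened the logarithmic factors in several models \cite{BFN21,JX24,HCQG26}. Exact division, where the remainder is promised to vanish, was made subquadratic in \cite{GGP21} and quasi-linear over the integers in \cite{GGPR22}.

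The same cannot be said of division with remainder. The methods in use are heap-based versions of long division, due to Johnson \cite{Joh74} and to Monagan and Pearce \cite{MP11}. They multiply every term of the quotient by every term of the divisor, which can be very wasteful. For example, take
\[
g=(z-1)\sum_{i<\nu}z^{i\nu},\qquad q=\sum_{i<\nu}z^i,\qquad f=z^{\nu^2}-1+r,
\]
where $r$ is any polynomial with $O(\nu)$ terms and $\deg r<\deg g$. Then $f=qg+r$ and all four polynomials have $O(\nu)$ terms, but long division and dense division both spend $\Omega(\nu^2)$ time. The fast algorithms for exact division do not apply. They interpolate $q$ from values of $f/g$, and these values are now spoiled by the unknown $r/g$. Newton iteration gives no guarantee either, since the truncated inverse of $g$ may be dense. Roche's survey \cite{Roc18} poses nearly linear sparse Euclidean division as an open problem, next to the one on multiplication that \cite{Nak20} answered. To our knowledge, no truly subquadratic bound was known over any coefficient ring.

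In this paper we break the quadratic barrier for integer inputs, with exponent $5/3$. The bound for the quotient holds even if the remainder is dense, so it also covers the division of sparse power series. This falls short of a full answer to Roche's problem in two ways. The running time is not nearly linear, and the method uses the complex absolute value, so it says nothing about finite fields.

Several ingredients are borrowed. Folding modulo a random prime and reading an exponent from a complex phase is the method of \cite{Nak20}. Shrinking the variable to suppress high-order terms is familiar from numerical algorithms for dense division \cite{Sch82,BP86}. Computing a folded convolution in advance and subtracting its false positives comes from work on 3SUM with preprocessing \cite{CL15,KPS25}, and we make it incremental by the method of \cite{BS80}. What we add is a way to evaluate the unknown part of the quotient despite the remainder, with only polylogarithmically many bits per evaluation \emph{on average}, for every divisor. This lets one pass over the divisor produce many terms of the quotient.

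\section{Preliminaries}

We write $[n]=\{0,\ldots,n-1\}$, and logarithms are in base $2$. For a polynomial $v=\sum_e v_ez^e$, we denote by $\|v\|_0$ its number of terms, by $\|v\|_1$ the sum $\sum_e|v_e|$, and by $v_{<m}$ the truncation $v \bmod z^m$. We put $\chi(\phi)=\exp(2\pi\sqrt{-1}\,\phi)$. The convolution of two finitely supported vectors is $(A\star B)_c=\sum_{i+j=c}A_iB_j$.

Time is measured on a random access machine with logarithmic cost, so numbers are paid for by their length. Integers of $w$ bits can be multiplied in time $w\cdot\poly(\log w)$ \cite{SS71}. By Kronecker substitution, a dense cyclic convolution takes time nearly linear in its length times the bit length of an entry. Quotients and elementary functions can be evaluated to $w$ bits in time $w\cdot\poly(\log w)$ \cite{Bre76}. The first $j$ primes are $O(j\log j)$ and can be listed in nearly linear time. A non-zero integer $a$ has at most $\log|a|$ prime divisors.

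To get the remainder from the quotient we use the following result. (See also \cite[Theorem 2]{HCQG26}.)

\begin{theorem}[\cite{Nak20}]\label{thm:mult}
Let $u,v\in\Z[z]$ have degrees and absolute values of coefficients at most $N$. With probability $99/100$, the product $uv$ can be computed in time $(\|u\|_0+\|v\|_0+\|uv\|_0)\cdot\poly(\log N)$.
\end{theorem}

\section{Result}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $f,g\in\Z[z]$ be non-zero, of degree at most $D\ge1$, and given as lists of their terms. Write $f=qg+r$ with $q,r\in\mathbb{Q}[z]$ and $\deg r<\deg g$. Let $t=\|f\|_0+\|g\|_0+\|q\|_0$, and let $H\ge 2$ bound the absolute values of the numerators and denominators of the coefficients of $f$, $g$ and $q$. There is an algorithm which receives only $f$ and $g$ and, with probability at least $9/10$, computes $q$ in time
\[
t^{5/3}\cdot\poly(\log(DH))
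\]
and then $r$ in additional time $(t+\|r\|_0)\cdot\poly(\log(DH))$.
\end{theorem}

The theorem extends to $\kappa$ variables of individual degree at most $D$, when we divide with respect to $z_1$ and the leading coefficient of $g$ in $z_1$ is a non-zero integer. Indeed, $q$ and $r$ then have degree less than $K=(D+1)^2$ in every variable. The substitution $z_j\mapsto z^{K^{\kappa-j}}$ therefore maps them, term by term, to the quotient and remainder of the images of $f$ and $g$. The running time gains a factor $\poly(\kappa)$.

Most of the work goes into a statement about power series, in which bounds on the output are supplied.

\begin{theorem}\label{thm:series}
Let $N=2^\beta$ with an integer $\beta\ge10$, and let $1\le n,T\le N$. Let $f,g\in\Z[z]$ have degree less than $n$, with $g(0)\ne0$. Suppose that $q=f/g \bmod z^n$ has integer coefficients, and that each of $f,g,q$ has at most $T$ terms and $\ell_1$ norm at most $N$. Given $f,g,n,T,N$, one can compute $q$ with probability at least $9/10$ in time $T^{5/3}\cdot\poly(\beta)$.
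\end{theorem}

From now on, $\Ot(\cdot)$ hides factors polynomial in $\beta$.

\section{Overview of the Algorithm}

Reversing the coefficients turns Euclidean division into the setting of Theorem \ref{thm:series}. Suppose that we know $q_{<m}$, and write $q=q_{<m}+z^mu$. Then
\begin{equation}\label{eq:residual}
f-q_{<m}\,g\equiv z^m\,u\,g \pmod{z^n}.
\end{equation}
Long division spends $\Ot(T)$ time for each new term of $u$. We will obtain about $k=T^{1/3}$ terms for the same price, after a preprocessing that costs $\Ot(Tk^2)$.

If we could evaluate $u$, we could fold it modulo a prime and read off its terms as in \cite{Nak20}. But a congruence modulo $z^n$ cannot be evaluated at a point. The way around this is to leave the unit circle. It is remarked in \cite{Nak20} that weighting the terms by powers of a real number produces numbers with too many digits. We use the real number $2^{-1/L}$, which is close to $1$, and we \emph{discard} those digits. On the circle $|x|=2^{-1/L}$, the first $L$ positions of a polynomial keep a weight of at least $1/2$, while everything from position $\lambda L$ on has weight at most $2^{-\lambda}$. So a window of $\lambda L$ coefficients of the left side of \eqref{eq:residual} determines $u(x)g(x)$ to about $\lambda$ bits. Moreover, for a suitable $L$ the polynomial $u$ looks $k$-sparse on this circle, and $\Ot(k)$ of its values reveal its first terms.

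Next we must divide by $g(x)$, which can be tiny. Using at every point the precision required by the worst one would cost another factor $k$. However, $g(0)$ is a non-zero integer, so Jensen's formula says that $\log|g|$ has non-negative mean on every circle. We therefore rotate the points at random, and give each point its own precision and its own window length. The total number of bits is then only $\Ot(k)$.

It remains to evaluate windows of $q_{<m}g$ at these points. A window may involve $T^2$ pairs of terms, and treating the points one at a time costs $\Ot(Tk)$, which gains nothing. We write a window as a short sum of entries of convolutions, and we compute these convolutions in advance modulo a random prime of size $\Ot(Tk)$. A folded entry contains about $T/k$ pairs that do not belong to the true entry. These pairs are the same for all points with the same radius and precision. So we can list them in time $\Ot(T)$ and subtract them at a cost of $\Ot(k)$ each.

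Altogether there are $\Ot(T/k)$ steps, and the time is $\Ot(T^2/k+Tk^2)=\Ot(T^{5/3})$.

\section{Algorithm and Proof}

Until the proof of Theorem \ref{thm:main} we work under the hypotheses of Theorem \ref{thm:series}, and we set $k=\lceil T^{1/3}\rceil$. A \emph{scale} is a power of two $L\le N$. We start with the points at which everything is evaluated. They are chosen once.

\begin{definition}\label{def:points}
Let $R=8\beta$. Choose $p_1,\ldots,p_R$ independently and uniformly from the first $8k\beta$ primes. Choose $\theta\in[0,1)$ uniformly, drawing its binary digits only when they are needed. For a scale $L$, let $X_L$ be the list of points
\[
x_{L,i,\sigma,j}=2^{-1/L}\cdot\chi\Big(\theta+\frac{\sigma}{2N}+\frac{j}{p_i}\Big),
\qquad 1\le i\le R,\quad \sigma\in\{0,1\},\quad j\in[p_i].
\]
Let $X$ be the concatenation of the lists $X_L$. Note that $|X|=\Ot(k)$.
\end{definition}

The next lemma assigns a precision to every point.

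\begin{lemma}\label{lem:precision}
With probability at least $99/100$, we can compute in time $\Ot(Tk)$ a power of two $\lambda(x)\ge12\beta$ for every $x\in X$, such that
\[
|g(x)|\ge2^{-\lambda(x)/2}\qquad\text{and}\qquad \Gamma:=\sum_{x\in X}\lambda(x)=\Ot(k).
\]
\end{lemma}

\begin{proof}
Let $d(x)=\max\{0,-\log|g(x)|\}$. For any choice of the primes, each $x\in X$ is uniformly distributed on a circle of radius less than $1$ around the origin. Jensen's formula gives $\mathbb{E}\log|g(x)|\ge\log|g(0)|\ge0$. Also $\log|g(x)|\le\log\|g\|_1\le\beta$. Hence
\[
\mathbb{E}\,d(x)=\mathbb{E}\max\{0,\log|g(x)|\}-\mathbb{E}\log|g(x)|\le\beta .
\]
By Markov's inequality, $\sum_x d(x)\le100\beta|X|$ with probability at least $99/100$.

For each $x$, go through the powers of two $\lambda\ge12\beta$ in increasing order. Evaluate $g(x)$ with error at most $2^{-\lambda}$, in time $\Ot(T\lambda)$, and stop if the computed value has modulus at least $2^{1-\lambda/2}$. When we stop, $|g(x)|\ge2^{-\lambda/2}$. We certainly stop once $\lambda\ge2d(x)+4$. So $\lambda(x)=O(\beta+d(x))$, and both the bound on $\Gamma$ and the time bound follow.
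\end{proof}

We condition on this event and put $\Lambda=\max_x\lambda(x)=\Ot(k)$. For $m\in[n]$, let $u^{(m)}=(q-q_{<m})/z^m$. A scale $L$ is \emph{allowed at $m$} if $\Lambda L\le n-m$. For such a scale and $x\in X_L$, define the \emph{window sum}
\[
W_m(x)=\sum_{m\le e<m+\lambda(x)L}(f-q_{<m}\,g)_e\;x^{e-m}.
\]
It depends only on the part of $q$ that is already known, yet it gives access to the rest.

\begin{lemma}\label{lem:value}
Let $L$ be allowed at $m$, let $x\in X_L$, and suppose that $|\widetilde W-W_m(x)|\le2^{-\lambda(x)}$. Then $|\widetilde W/g(x)-u^{(m)}(x)|\le2N^{-4}$.
\end{lemma}

\begin{proof}
Write $u=u^{(m)}$, $\lambda=\lambda(x)$ and $M=\lambda L\le n-m$. By \eqref{eq:residual}, $W_m(x)$ is the value of $(ug)_{<M}$ at $x$. Hence
\[
|W_m(x)-u(x)g(x)|\le\|u\|_1\|g\|_1|x|^M\le N^22^{-\lambda}.
\]
Adding the error of $\widetilde W$ and dividing by $|g(x)|\ge2^{-\lambda/2}$ leaves at most $(N^2+1)2^{-\lambda/2}\le2N^{-4}$, because $\lambda\ge12\beta$.
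\end{proof}

The following three lemmas compute the window sums. The first uses the false-positive argument of \cite{CL15,KPS25}. Its entries are tuples, added and multiplied coordinatewise, with one coordinate for each point in a sublist of $X$.

\begin{lemma}\label{lem:entry}
Let $A$ and $B$ be vectors indexed by $[N]$, with at most $s$ and $T$ non-zero entries respectively, where $s\le T$. Suppose that each entry is a tuple of Gaussian integers, whose coordinate for the point $x$ has $O(\lambda(x))$ bits. After preprocessing in time $\Ot(Tk+sk^2)$, any entry $(A\star B)_c$ with $|c|\le2N$ can be computed exactly in expected time $\Ot(T)$.
\end{lemma}

\begin{proof}
Choose $P$ uniformly from the first $2\beta sk$ primes, so that $P=\Ot(sk)$. Fold $A$ and $B$ modulo $P$ and compute the cyclic convolution of the folded vectors, one coordinate at a time. This takes time $\Ot((T+P)\Gamma)$. Also sort the support of $B$ by residue modulo $P$.

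The entry $c \bmod P$ of the cyclic convolution is the sum of $A_iB_j$ over all pairs with $i+j\equiv c\pmod P$. Call such a pair of support elements \emph{false} if $i+j\ne c$. To answer a query, scan, for every $i$ in the support of $A$, the support elements of $B$ that are congruent to $c-i$. At most one of them equals $c-i$, and we skip it without touching its entry. For each of the others we subtract $A_iB_j$, in time $\Ot(\Gamma)$. What is left is $(A\star B)_c$.

A non-zero number $i+j-c$ has at most $\beta+2\le2\beta$ prime divisors, so it is divisible by $P$ with probability at most $1/(sk)$. There are at most $sT$ pairs, so the expected number of false ones is at most $T/k$. The expected query time is $\Ot(s+\Gamma T/k)=\Ot(T)$.
\end{proof}

The answers do not depend on $P$. Therefore the expected time bound also holds for queries that are chosen adaptively from earlier answers.

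Next we cut a window into entries of convolutions. For an integer $a\ge0$, write $a^{(\ell)}=\lfloor a/2^\ell\rfloor$. For a polynomial $v$, a level $\ell\ge0$ and a bit $\epsilon$, define the \emph{block vector}
\[
v^{\ell,\epsilon}_i(x)=\sum_{a\,:\,a^{(\ell)}=2i+\epsilon}v_a\,x^{a-2^{\ell+1}i},\qquad i\ge0 .
\]
It has at most $\|v\|_0$ non-zero entries, and its $\ell_1$ norm is at most $\|v\|_1$ when $|x|\le1$.

\begin{lemma}\label{lem:cut}
Let $m\ge0$ and $M=2^\mu$ with $\mu\ge1$. For any polynomials $v,g$ and any $x\neq0$, the sum $\sum_{m\le e<m+M}(vg)_e\,x^{e-m}$ is a sum of at most $6\mu+4$ terms of the form
\[
\pm\,x^{2^{\ell+1}c-m}\,\big(v^{\ell,\epsilon}(x)\star g^{\ell,\epsilon'}(x)\big)_c,
\qquad \ell\in[\mu],\quad -2M\le2^{\ell+1}c-m\le M .
\]
The signs and the parameters $\ell,\epsilon,\epsilon',c$ depend only on $m$ and $M$, and can be listed in time polynomial in $\log(m+M)$.
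\end{lemma}

\begin{proof}
Fix exponents $a$ of $v$ and $b$ of $g$, and let $c_\ell=a^{(\ell)}+b^{(\ell)}$. Let $\epsilon_\ell,\epsilon'_\ell$ be the parities of $a^{(\ell)},b^{(\ell)}$, so that $c_\ell=2c_{\ell+1}+\epsilon_\ell+\epsilon'_\ell$. For an integer $y\ge1$, let $I_\ell(y)=\mathbf{1}[c_\ell\le y^{(\ell)}-2]$. We claim that
\begin{equation}\label{eq:level}
I_\ell(y)-I_{\ell+1}(y)=\mathbf{1}\big[c_{\ell+1}=y^{(\ell+1)}-1\big]\cdot\mathbf{1}\big[\epsilon_\ell+\epsilon'_\ell\le (y^{(\ell)}\bmod 2)\big].
\end{equation}
Put $\delta=c_{\ell+1}-y^{(\ell+1)}+1$. Then $I_{\ell+1}(y)=\mathbf{1}[\delta\le-1]$ and $I_\ell(y)=\mathbf{1}[2\delta+\epsilon_\ell+\epsilon_\ell'\le (y^{(\ell)}\bmod2)]$. Both equal $1$ if $\delta\le-1$, both equal $0$ if $\delta\ge1$, and the case $\delta=0$ gives \eqref{eq:level}.

The indicator of $m\le a+b<m+M$ is $I_0(m+1+M)-I_0(m+1)$. Telescope both terms from level $0$ to level $\mu$ using \eqref{eq:level}. What remains at level $\mu$ is
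\[
I_\mu(m+1+M)-I_\mu(m+1)=\mathbf{1}\big[c_\mu=(m+1)^{(\mu)}-1\big],
\]
which we split according to the four values of $(\epsilon_{\mu-1},\epsilon'_{\mu-1})$. The right side of \eqref{eq:level} splits into at most three cases in the same way. So the indicator is a signed sum of at most $6\mu+4$ indicators
\[
\mathbf{1}\big[c_{\ell+1}=c,\ \epsilon_\ell=\epsilon,\ \epsilon'_\ell=\epsilon'\big],
\]
where $c=y^{(\ell+1)}-1$ and $y\in\{m+1,m+1+M\}$. Multiplying such an indicator by $v_ag_bx^{a+b-m}$ and summing over $a,b$ gives a term of the stated form. Its exponent is in the stated range because $y-2^{\ell+2}<2^{\ell+1}c\le y-2^{\ell+1}$ and $2^{\ell+1}\le M$.
\end{proof}

\begin{lemma}\label{lem:window}
There is a data structure into which the terms of $q$ can be inserted in increasing order, in total time $\Ot(Tk^2)$, with the following property. When it holds $q_{<m}$ and $L$ is allowed at $m$, it returns all the values $W_m(x)$, $x\in X_L$, each with error at most $2^{-\lambda(x)}$, in expected time $\Ot(T)$.
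\end{lemma}

\begin{proof}
Divide $X$ into classes according to the pair $(L,\lambda(x))$. There are $\poly(\beta)$ classes, and we treat each separately. Fix a class $(L,\lambda)$ and let $M=\lambda L=2^\mu$. We may assume $M\le n$, since otherwise the class is never queried. Thus $\mu\le\beta$.

We store the block vectors of levels $\ell\in[\mu]$ at all points of the class. Each non-zero entry is approximated once and for all, with error at most $2^{1-4\lambda}$, by a Gaussian integer times $2^{-4\lambda}$. For a polynomial with $s$ terms this takes time $\Ot(s\Gamma)=\Ot(sk)$. We do it at the start for $f$, $g$ and the constant $1$.

The inserted terms are kept in groups whose sizes are distinct powers of two, as in a binary counter \cite{BS80}. A new term forms a group of size one, and two groups of equal size are merged. So there are at most $\beta+1$ groups at any time, and a group of size $s$ is created at most $T/s$ times. When a group $v$ of size $s$ is created, we compute its block vectors. If $s>T/k$, we also apply the preprocessing of Lemma \ref{lem:entry} to every pair $(v^{\ell,\epsilon},g^{\ell,\epsilon'})$, scaled to integers. In both cases the cost is $\Ot(sk^2)$, and the total is $\Ot(Tk^2)$.

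For a query, write $f-q_{<m}g=1\cdot f-\sum_v vg$, where $v$ ranges over the groups, and apply Lemma \ref{lem:cut} to each product. This asks for $O(\beta^2)$ convolution entries. For a group of size $s>T/k$, Lemma \ref{lem:entry} provides an entry in expected time $\Ot(T)$. For a smaller group, and for $1\cdot f$, we sum directly over the support of the first factor, in time $\Ot(\Gamma\lceil T/k\rceil)=\Ot(T)$.

It remains to bound the error. The block vectors have $\ell_1$ norm at most $N$, so their rounding changes a convolution entry by $O(N2^{-4\lambda})$. The entry is multiplied by a power of $x$ of modulus at most $|x|^{-2M}=2^{2\lambda}$, which we compute with error $2^{-4\lambda}$. The total error is $O(\beta^2N^22^{-2\lambda})$, with a small absolute constant. This is below $2^{-\lambda}$, since $2^\lambda\ge N^{12}$.
\end{proof}

We now turn the values of $u^{(m)}$ into terms. Algorithm \ref{alg:locate} is the decoding step of \cite{Nak20}, carried out on a smaller circle. Arguments of complex numbers are taken in $(-\pi/2,3\pi/2]$.

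\begin{algorithm}[ht]
\caption{$\textsc{Locate}(m,L)$}\label{alg:locate}
\begin{algorithmic}
\State Get approximations $\widetilde W(x)$ of $W_m(x)$ for all $x\in X_L$, using Lemma \ref{lem:window}
\State $U(x)\gets\widetilde W(x)/g(x)$ for all $x\in X_L$, with error at most $N^{-4}$
\For{$i=1,\ldots,R$ and $b\in[p_i]$}
  \State $Y_\sigma\gets\frac1{p_i}\sum_{j\in[p_i]}U(x_{L,i,\sigma,j})\,\chi(-jb/p_i)$ for $\sigma=0,1$, with error at most $N^{-4}$
  \If{$|Y_0|\ge1/4$ and $|Y_1|\ge1/4$}
    \State $e\gets$ the integer nearest to $\frac N\pi\arg(Y_1/Y_0)$
    \If{$e\in[L]$ and $e\equiv b\pmod{p_i}$}
      \State $c\gets$ the integer nearest to the real part of $Y_0/x_{L,i,0,0}^{\,e}$
      \State Record the term $cz^e$ if $0<|c|\le N$
    \EndIf
  \EndIf
\EndFor
\State Return the sum of the distinct terms that were recorded more than $R/2$ times
\end{algorithmic}
\end{algorithm}

Call a scale $L$ \emph{light at $m$} if $u^{(m)}$ has at most $k$ terms of degree less than $5\beta L$.

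\begin{lemma}\label{lem:locate}
$\textsc{Locate}$ runs in expected time $\Ot(T)$ and returns $\Ot(k)$ terms. With probability at least $1-1/N$ over $p_1,\ldots,p_R$, the following holds for all $m$ and $L$ simultaneously. If $L$ is allowed and light at $m$, then $\textsc{Locate}(m,L)$ returns $u^{(m)}_{<L}$.
\end{lemma}

\begin{proof}
The values $g(x)$ are computed once, to $O(\lambda(x))$ bits, in time $\Ot(Tk)$. Apart from the query, a call takes time $\Ot(k^2)=\Ot(T)$, even if the sums $Y_\sigma$ are evaluated naively. At most $\sum_ip_i=\Ot(k)$ terms are recorded.

Let $L$ be light at $m$, write $u=u^{(m)}$, and fix $e\in[L]$, where possibly $u_e=0$. Say that $p_i$ \emph{isolates} $e$ if $u$ has no term of degree $e'<5\beta L$ with $e'\ne e$ and $e'\equiv e\pmod{p_i}$. There are at most $k$ differences $e-e'$ to avoid, each with at most $\beta$ prime divisors. So $p_i$ fails to isolate $e$ with probability at most $1/8$. At least $R/2$ of the primes fail with probability at most $2^R8^{-R/2}=N^{-4}$. There are at most $N^3$ triples $(m,L,e)$, and $u^{(m)}$ is determined by the input and $m$. Hence, with probability $1-1/N$, in every such triple $e$ is isolated by more than $R/2$ primes.

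Assume this, and let $L$ also be allowed at $m$. Let $p_i$ isolate $e$, and let $b=e\bmod p_i$. Fourier inversion gives
\[
\frac1{p_i}\sum_{j\in[p_i]}u(x_{L,i,\sigma,j})\,\chi(-jb/p_i)=\sum_{e'\equiv b\ (\mathrm{mod}\ p_i)}u_{e'}\,x_{L,i,\sigma,0}^{\,e'} .
\]
By Lemma \ref{lem:value} and the two roundings in the algorithm, $Y_\sigma$ is within $4N^{-4}$ of this sum. The terms with $e'\ge5\beta L$ contribute at most $N\cdot2^{-5\beta}=N^{-4}$. Therefore
\[
\big|Y_\sigma-u_e\,x_{L,i,\sigma,0}^{\,e}\big|\le N^{-3},\qquad\text{where }\ \tfrac12<|x_{L,i,\sigma,0}|^e\le1 .
\]
If $u_e=0$, nothing is recorded for $b$. Otherwise both $|Y_\sigma|$ exceed $1/4$, and $\arg(Y_1/Y_0)$ is within $8N^{-3}$ of $\pi e/N$. So the algorithm finds $e$. Then $Y_0/x_{L,i,0,0}^{\,e}$ is within $2N^{-3}$ of the integer $u_e$, and the algorithm records $u_ez^e$. The margins are wide enough for these last steps to be done with $O(\beta)$ bits.

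For a given $i$, only the bucket $e\bmod p_i$ can record a term of degree $e$. So every term of $u_{<L}$ is recorded more than $R/2$ times, and every other term fewer than $R/2$ times.
\end{proof}

We do not know which scales are light, so we try them all and check the results. The check is a special case of the modular product verification of \cite{GGP23}. We include the short proof.

\begin{lemma}\label{lem:test}
Let $v\in\Z[z]$ have degree less than $N$ and coefficients of absolute value at most $N$, and let $m\le N$. There is a procedure $\textsc{Test}(v,m,\delta)$ that always accepts if $vg\equiv f\pmod{z^m}$, and otherwise rejects with probability at least $1-\delta$. It runs in time $(T+\|v\|_0)\cdot\poly(\log(N/\delta))$.
\end{lemma}

\begin{proof}
The polynomial $(vg-f)_{<m}$ has degree less than $N$ and coefficients of $O(\beta)$ bits. Pick a random prime $P$ of $C\log(N/\delta)$ bits, for a large constant $C$, and a random $\xi\in\Z/P\Z$. If the polynomial is non-zero, then with probability $1-\delta$ it is non-zero at $\xi$ modulo $P$. Its value there is $\sum_{a<m} v_a\xi^a\,g_{<m-a}(\xi)-f_{<m}(\xi)$. After one pass that stores the values of all prefixes of $g$, each summand costs one binary search and one exponentiation.
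\end{proof}

\begin{algorithm}[ht]
\caption{$\textsc{Divide}(f,g,n,T,N)$}\label{alg:divide}
\begin{algorithmic}
\State Choose $X$, compute the precisions $\lambda(x)$, and set up the structure of Lemma \ref{lem:window}
\State $m\gets0$, \ $w\gets0$
\While{$m<n$}
  \State $L^*\gets1$, \ $v^*\gets(f-wg)_m/g(0)$
  \For{$L=2,4,8,\ldots$ as long as $\Lambda L\le n-m$}
    \State $v\gets\textsc{Locate}(m,L)$
    \If{$\textsc{Test}(w+z^mv,\ m+L,\ N^{-3})$ accepts}
      \State $L^*\gets L$, \ $v^*\gets v$
    \EndIf
  \EndFor
  \State Insert the terms of $z^mv^*$ into the structure
  \State $w\gets w+z^mv^*$, \ $m\gets m+L^*$
\EndWhile
\State Return $w$
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:divide} is the main loop. A single step may find no new term, so its progress has to be measured over several steps.

\begin{lemma}\label{lem:steps}
Suppose that the events of Lemmas \ref{lem:precision} and \ref{lem:locate} hold and that no test errs. Then $w=q_{<m}$ at the start of every step of the while loop, and there are $\Ot(T/k)$ steps.
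\end{lemma}

\begin{proof}
Since $g(0)\ne0$ and $m+L\le n$, the only polynomial of degree less than $m+L$ that solves $w'g\equiv f\pmod{z^{m+L}}$ is $w'=q_{<m+L}$. So an accepted candidate is correct. The default choice with $L^*=1$ is correct by \eqref{eq:residual}. This proves the invariant.

Let $m^+$ be the degree of the $(k+1)$-st term of $q$ among those of degree at least $m$, and let $m^+=\infty$ if there is none. A scale $L$ is light at $m$ exactly when $5\beta L\le m^+-m$. Every allowed light scale $L\geq 2$ is accepted, so
\[
L^*\ \ge\ \frac12\min\Big\{\frac{n-m}{\Lambda},\ \frac{m^+-m}{5\beta}\Big\}.
\]
Call a step \emph{terminal} if the first quantity attains the minimum. Such a step multiplies $n-m$ by at most $1-1/(2\Lambda)$. So there are $O(\Lambda\beta)=\Ot(k)$ terminal steps.

To count the other steps, divide the run into phases. A phase starts at some position $m_0$ and ends as soon as $m>m_0^+$. If $m_0^+=\infty$, all remaining steps are terminal. Otherwise the phase finds more than $k$ terms, so there are at most $T/k$ phases of this kind. During such a phase $m^+\ge m_0^+$, so every non-terminal step multiplies $m_0^+-m$ by at most $1-1/(10\beta)$. After $O(\beta^2)$ of them $m\ge m_0^+$, and one more step ends the phase. The total number of steps is $\Ot(k+T/k)=\Ot(T/k)$.
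\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem \ref{thm:series}]
The algorithm makes at most $n\beta\le N^2$ tests, so one of them errs with probability at most $1/N$. Thus the hypotheses of Lemma \ref{lem:steps} hold with probability at least $99/100-2/N$, and in that case the output is $q$.

The primes inside Lemma \ref{lem:entry} affect only the running time, and we take the expectation over them. The setup and all insertions cost $\Ot(Tk^2)$. A step computes one coefficient of $f-wg$ and makes at most $\beta$ calls each to \textsc{Locate} and \textsc{Test}, so its expected cost is $\Ot(T)$. The expected total is
\[
\Ot\big(Tk^2+T^2/k\big)=\Ot(T^{5/3}).
\]
We abort the algorithm after $100$ times this bound. By Markov's inequality, this adds at most $1/100$ to the failure probability, which stays below $1/10$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
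If $\deg f<\deg g$ there is nothing to do. Otherwise let $n=\deg f-\deg g+1$, and put
\[
F=z^{\deg f}f(1/z)\bmod z^n,\qquad G=z^{\deg g}g(1/z)\bmod z^n,\qquad Q=z^{n-1}q(1/z).
\]
Then $G(0)\ne0$ and $Q=F/G\bmod z^n$.

Suppose first that we know powers of two $T\ge t$ and $h\ge\log H$. Every prime dividing a denominator of $Q$ divides $G(0)$, and it occurs in that denominator with multiplicity at most $h$. So for $\Delta=G(0)^h$, the polynomial $\Delta Q$ has integer coefficients. The $\ell_1$ norms of $\Delta F$, $G$ and $\Delta Q$ are at most $T2^{h^2+h}$. Hence Theorem \ref{thm:series} applies to $\Delta F$ and $G$ with
\[
\beta=h^2+h+\log T+\lceil\log(D+1)\rceil+10 .
\]
It returns $\Delta Q$, and so $q$, within a time bound $\tau(T,h)=T^{5/3}\cdot\poly(\beta)$. We may take $\tau(T,h)\ge\max\{T,h\}$.

Since $T$ and $h$ are unknown, we proceed in rounds $j=1,2,\ldots$. In round $j$ we take the $O(j^2)$ pairs $(T,h)$ of powers of two for which $\tau(T,h)\le2^j$, $T\ge\|f\|_0+\|g\|_0$, and $2^h$ bounds the coefficients of $f$ and $g$. For each pair we run the algorithm three times, aborting a run after time $\tau(T,h)$. We discard any output that is not an integer polynomial of degree less than $n$ with at most $T$ terms and $\ell_1$ norm at most $2^\beta$. Every other output $v$ is checked against $vG\equiv\Delta F\pmod{z^n}$ by Lemma \ref{lem:test}, with $\delta=c\cdot j^{-4}$ for a small constant $c$. We stop at the first acceptance.

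The probability that a wrong output is ever accepted is at most $1/1000$ if $c$ is small enough. The least valid pair has $T<2t$ and $h=O(\log H)$, and its three runs all fail with probability at most $1/1000$. Outside these two events we stop with the correct $q$, in a round with $2^j\le t^{5/3}\cdot\poly(\log(DH))$. Here we used $t=O(D)$. The total time up to that round is $2^j\cdot\poly(j,\log D)$, as claimed.

Finally, let $\Delta=G(0)^{h}$ for the least $h$ that makes $\Delta q$ integral. Then $\Delta r=\Delta f-(\Delta q)g$. The product $(\Delta q)g$ has at most $\|f\|_0+\|r\|_0$ terms, and the coefficients of its factors have $O(\log^2H)$ bits. By Theorem \ref{thm:mult} it is computed with probability $99/100$ in time $(t+\|r\|_0)\cdot\poly(\log(DH))$. Subtracting it from $\Delta f$ and dividing by $\Delta$ gives $r$.
\end{proof}

\end{document}
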